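# Pattern Avoidance for Inequality Chains in Regular Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-regular words with no subsequence $x\le y<z$ are counted by the $(r+1)$-Catalan numbers. We consider an arbitrary chain of at least two weak or strict inequalities. For each fixed $r$ for which nonempty avoiding words exist, the number of $r$-regular words over $[n]$ avoiding the chain is asymptotic to $C\rho^n n^{-\alpha}$ for some $C>0$. The growth rate $\rho$ is explicit and ignores the order of the inequalities. The exponent $\alpha$ is determined by an explicit cone and can depend on the order. For $r\ge2$ and chains with two weak inequalities and one strict inequality, $\alpha$ is transcendental and the counting sequence is not P-recursive. For $r\ge 2$ and every chain with at least two weak inequalities and at least one strict inequality, the generating function that also records the generating-tree labels is not D-finite.

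## 1. Introduction

**Task.** Count the arrangements of $1,1,2,2,\dots,n,n$ with no subsequence $x\le y<z$.

**Solution.** There are $1,3,12,55,\dots$ of them. These are the 3-Catalan numbers.

**Next task.** Forbid $x\le y<z\le v$ instead.

We will see that the answer grows like $C(1+\sqrt2)^{4n}n^{-4.166\ldots}$, with a transcendental exponent, and that it satisfies no linear recurrence with polynomial coefficients.

### Inequality Chains

A word over $[n]$ is *$r$-regular* if each symbol occurs $r$ times. A *chain* is a sequence $R=(R_1,\dots,R_k)\in\{<,\le\}^k$ with $k\ge2$. A word *contains* $R$ if it has a subsequence
$$x_1\ R_1\ x_2\ R_2\cdots R_k\ x_{k+1}.$$
Let $\mathrm{Av}^r_n(R)$ be the set of $r$-regular words over $[n]$ that do not contain $R$.

Call the index $j$ *weak* or *strict* according to $R_j$. Throughout, there are $a$ weak and $b$ strict indices. Avoiding $R$ means avoiding $2^a$ ordinary patterns.

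| Chain | Patterns |
|---|---|
| $(\le,<)$ | 123, 112 |
| $(\le,\le,<)$ | 1234, 1123, 1223, 1112 |
| $(\le,<,\le)$ | 1234, 1123, 1233, 1122 |

We always assume that **$b\ge1$ or $k\ge r$**. Otherwise the copies of a single symbol already contain $R$.

### Earlier Work

Williams [17] interpreted his consistent pairs of patterns as chains of two inequalities. The monotone case of his theorem is the following. See also Bruner [4] and Defant and Kravitz [6].

**Theorem (Williams).** $|\mathrm{Av}^r_n(\le,<)|=\frac1{rn+1}\binom{(r+1)n}{n}$.

Longer chains are understood when all inequalities are strict, through the RSK correspondence.

**Theorem (Regev [15] for $r=1$, Chapuy [5] for all $r$).** If $a=0$, then
$$|\mathrm{Av}^r_n(R)|\sim C\left(k^r\tbinom{r+k-1}{r}\right)^n n^{-(k^2-1)/2}$$
for an explicit $C>0$.

These sequences are P-recursive, by Gessel [11] for $r=1$ and by Ekhad and Zeilberger [9] for all $r$. Pattern classes that are not P-recursive were found by Garrabrant and Pak [10], and more recently by Zinn-Justin [18]. In our examples every forbidden pattern is monotone.

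## 2. From the $k$-Catalan Theorem to Every Chain

### The Ingredients

Let $\mathcal B$ be the set of $B\in\mathbb N^k$ with sum $r$ and with $B_j\le1$ for each weak $j$. For $p\in(0,\infty)^k$ put
$$H(p)=\sum_{B\in\mathcal B}p_1^{-B_1}\cdots p_k^{-B_k}.$$
Choose $B\in\mathcal B$ with probability proportional to its term, and let $m_j=\mathbb E B_j$. Our standing assumption gives $m_j>0$. Let the $A_j$ be Poisson variables with means $m_j$, independent of each other and of $B$. Set
$$\xi_j=(B_j-A_j)/m_j .$$
The covariance matrix of $\xi$ is positive definite.

For a positive definite $d\times d$ matrix $\Sigma$, consider the cone $\Sigma^{-1/2}(0,\infty)^d$. Let $\kappa(\Sigma)$ be the degree of the homogeneous harmonic function that is positive in this cone and zero on its boundary. It depends only on the correlations in $\Sigma$.

- If $d=1$, then $\kappa=1$.
- If $d=2$ and the correlation is $c$, then $\kappa=\pi/\arccos(-c)$.
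- For all $d\ge2$, $\kappa(\kappa+d-2)$ is the first Dirichlet eigenvalue of the cone's intersection with the unit sphere.

### Asymptotics for All Chains

**Theorem 1.** Fix $r\ge1$ and a chain $R$ with $b\ge1$ or $k\ge r$. The function $H$ has a unique minimizer on the simplex $p_1+\dots+p_k=1$. Let $\rho$ be the minimum, and let $\Sigma$ be the covariance matrix of $(\xi_j-\xi_{j+1})_{j<k}$ at the minimizer. Then, for some $C>0$,
$$|\mathrm{Av}^r_n(R)|\sim C\rho^n n^{-\alpha},\qquad \alpha=\kappa(\Sigma)+\frac{k-1}2 .$$
The growth rate depends only on $r,a,b$:
$$\rho=\min_{z>0}\ (b+a/z)^r\,[t^r]\frac{(1+zt)^a}{(1-t)^b}.$$

**Corollary 2.**

(a) If $a\le1$ or $b=0$, then $\alpha=(k^2-1)/2$.

(b) Suppose $R$ consists of $i$ weak inequalities, then one strict inequality, then $j$ weak inequalities. Then $\alpha\to i^2+j^2+(i+j)/2$ as $r\to\infty$.

So for large $r$, moving a single inequality can change the exponent by about $k^2/2$ without changing the growth rate.

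### Two Weak Inequalities

**Theorem 3.** Let $r\ge2$, and put
$$u=\frac{r+\sqrt{r^2+4}}2,\qquad \rho=u^2\left(\frac{u+1}{u-1}\right)^r,\qquad \theta=\arccos\frac1{\sqrt{r^2+4}-1}.$$
There are constants $C,C'>0$ with
$$|\mathrm{Av}^r_n(\le,<,\le)|\sim C\rho^n n^{-1-\pi/\theta},$$
$$|\mathrm{Av}^r_n(\le,\le,<)|=|\mathrm{Av}^r_n(<,\le,\le)|\sim C'\rho^n n^{-1-2\pi/(\pi-\theta)}.$$
Both exponents are transcendental, and none of these sequences is P-recursive.

For longer chains we record more information. A *$j$-chain* in a word $w$ is a subsequence of length $j$ satisfying $R_1,\dots,R_{j-1}$. Let $t_j(w)$ be the first position at which a $j$-chain ends, or $|w|+1$ if there is none. Thus $1=t_1\le\dots\le t_k$. The *label* of $w$ is
$$g(w)=(t_2-t_1,\dots,t_k-t_{k-1}).$$
Define
$$F_R(x;v)=\sum_{n\ge0}x^n\sum_{w\in \mathrm{Av}^r_n(R)}v_1^{g_1(w)}\cdots v_{k-1}^{g_{k-1}(w)}.$$

**Theorem 4.** Let $r\ge2$ and $a\ne1$. Then $F_R$ is D-finite, as a series in all its variables, if and only if $a=0$ or $b=0$.

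## 3. Proofs

### General Approach

We insert the symbols in increasing order and follow the label. This extends the generating tree that West [16] and Bousquet-Mélou [2] used for permutations.

- The label performs a walk in an orthant, with extra restrictions near the boundary.
- The extra restrictions change only the constant factor in the estimates of Denisov and Wachtel [7, 8].
- An irrational exponent rules out D-finiteness. This strategy is due to Bostan, Raschel and Salvy [1], and was applied to vincular patterns in [3].

### Inserting the Largest Symbol

A *step* is a list $(\omega_1,\dots,\omega_k)$ of multisets of nonnegative integers such that the sizes $B_j=|\omega_j|$ form a vector in $\mathcal B$ and $\omega_1$ contains only zeros. Let $\ell_j=\max\omega_j$, with $\ell_j=0$ if $\omega_j$ is empty. For $j<k$ define
$$X_j=\ell_j+B_j-\ell_{j+1},\qquad U_j=\mathbf 1_{B_{j+1}>0}+\ell_{j+1}-\mathbf 1_{j\text{ weak}}\,(\ell_j+B_j).$$
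The step moves $g$ to $g+X$. It is *legal* at $g$ if $g\ge U$ coordinatewise.

Since $X+U\ge0$, legal steps end in $\mathbb N^{k-1}$. A sequence of steps that is legal from $g$ is also legal from every $g'\ge g$.

**Lemma 5.** The words in $\mathrm{Av}^r_n(R)$ with label $y$ are in bijection with the sequences of $n$ legal steps from $0$ to $y$.

*Proof.* The empty word has label $0$, and deleting the largest symbol preserves avoidance. So take an avoiding word $w$ and insert $r$ copies of a new largest symbol. *Slot* $\sigma\in[|w|+1]$ is the place with exactly $\sigma-1$ old entries before it.

The *level* of a copy is the largest $j\le k+1$ such that it ends a $j$-chain. It then ends chains of all smaller lengths, because the second-to-last entry of a chain can be deleted. Levels weakly increase from left to right. For $j\le k$:

> (∗) A copy in slot $\sigma$ has level greater than $j$ if and only if either $\sigma>t_j$, or $j$ is weak and an earlier copy has level at least $j$.

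The new word avoids $R$ exactly when all levels are at most $k$. In that case let $\omega_j$ consist of the numbers $t_j-\sigma$, over the copies of level $j$. By (∗), this is a step.

Suppose $B_{j+1}>0$. The first copy of level $j+1$ is in slot $t_{j+1}-\ell_{j+1}$, and (∗) gives two cases.

- If $j$ is strict or $B_j=0$, then $t_{j+1}-\ell_{j+1}>t_j$.
- If $j$ is weak and $B_j=1$, then $t_{j+1}-\ell_{j+1}\ge t_j-\ell_j$.

In each case the inequality says $g_j\ge U_j$. If $B_{j+1}=0$, then $g_j\ge0\ge U_j$. So the step is legal.

Conversely, take a legal step. List the slots it prescribes for $j=1,\dots,k$ in turn, in increasing order for each $j$. By the two inequalities, the whole list is weakly increasing and lies in $[|w|+1]$. Insert copies in these slots and apply (∗) from left to right. A copy prescribed by $\omega_j$ has level at least $j$, by the two inequalities and the monotonicity of levels. Its level is at most $j$, since its slot is at most $t_j$ and it is the only such copy when $j$ is weak. So legal steps correspond bijectively to avoiding insertions.

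Finally, the new positions are
$$t'_j=t_j-\ell_j+B_1+\dots+B_{j-1}.$$
If $B_j>0$, this is the position of the first copy of level $j$. If $B_j=0$, the copies of lower level are in slots at most $t_j$, while those of higher level are in later slots, so the formula holds again. Taking differences gives $g'=g+X$. ∎

*Example.* Let $R=(\le,<,\le)$ and $w=2121$, so $t=(1,3,5)$ and $g=(2,2)$. The step $(\varnothing,\{0,1\},\varnothing)$ has $X=(-1,3)$. It produces $231321$, whose label is $(1,5)$.

**Lemma 6.** For each $K\ge1$, some legal sequence of steps from $0$ ends at a point with all coordinates at least $K$.

*Proof.* Use steps in which every $\ell_i$ is zero, so that $X_i=B_i\ge0$. Suppose $g_1,\dots,g_{j-1}\ge1$. Put one copy on level $j$. Then fill the levels $1,2,\dots$ in order with the other copies, where a weak level holds one copy and a strict level holds any number. All copies fit, by our standing assumption.

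For $i<j$ we have $U_i\le1\le g_i$. If $i\ge j$ and $B_{i+1}>0$, then level $i$ is full, so $i$ is weak, $B_i=1$ and $U_i=0$. Hence the step is legal, and it increases $g_j$. Do this $K$ times for each of $j=1,\dots,k-1$ in turn. ∎

### Random Steps

Fix a positive $p$ with sum $1$. Put $P_j=p_1+\dots+p_j$, $P_0=0$ and $\lambda_j=m_j/p_j$. Write $P^y=\prod_{j<k}P_j^{y_j}$. Give each step the weight
$$P^{-X}=\prod_{j=1}^kP_j^{-B_j}\ \prod_{j=2}^k(P_{j-1}/P_j)^{\ell_j}.$$

A multiset of size $B_j$ is determined by its minimum and its successive differences. These are $B_j$ arbitrary nonnegative integers, with sum $\ell_j$. Summing over the multisets therefore gives $\prod_j p_j^{-B_j}$, and the total weight is $H(p)$.

Choose steps independently with probability $P^{-X}/H(p)$. Then $B$ has the distribution of Section 2. Given $B$, the $\ell_j$ are independent sums of geometric variables, with
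$$\mathbb E(\ell_j\mid B)=B_jP_{j-1}/p_j,\qquad \mathrm{Var}(\ell_j\mid B)=B_jP_{j-1}P_j/p_j^2.\tag{1}$$
In particular $X$ and $U$ have exponential tails.

Let $S_n$ be the total displacement after $n$ steps. Let $q^*_n(x,y)$ be the probability that these steps are legal from $x$ and end at $y$. By Lemma 5,
$$\#\{w\in \mathrm{Av}^r_n(R):g(w)=y\}=H(p)^n\,P^y\,q_n^*(0,y).\tag{2}$$

**Lemma 7.** We have $\mathbb EX_j=P_j(\lambda_j-\lambda_{j+1})$. Let $J=\{j<k:\lambda_j=\lambda_{j+1}\}$. Then $(X_j)_{j\in J}$ and $(\xi_j-\xi_{j+1})_{j\in J}$ have the same correlation matrix. The differences of possible values of $X$ generate $\mathbb Z^{k-1}$.

*Proof.* Put $Y_j=X_j/P_j$. By (1),
$$\mathbb E(Y_j\mid B)=B_j/p_j-B_{j+1}/p_{j+1},$$
which gives the mean. For $j\in J$,
$$\mathbb E\,\mathrm{Var}(Y_j\mid B)=\frac{\lambda_jP_{j-1}}{P_jp_j}+\frac{\lambda_{j+1}P_{j+1}}{P_jp_{j+1}}=\frac{\lambda_j}{p_j}+\frac{\lambda_{j+1}}{p_{j+1}}.$$
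Also $\mathbb E\,\mathrm{Cov}(Y_j,Y_{j+1}\mid B)=-\lambda_{j+1}/p_{j+1}$, and the other conditional covariances vanish. These are exactly the covariances of the variables $A_j/p_j-A_{j+1}/p_{j+1}$. By the law of total covariance, $(Y_j)_{j\in J}$ has the covariance matrix of $(\lambda_j(\xi_j-\xi_{j+1}))_{j\in J}$.

For each $j\ge2$, some step has $B_j>0$. Increasing its $\ell_j$ by one changes $X$ by $e_j-e_{j-1}$, where the $e_j$ are the unit vectors and $e_k=0$. These vectors generate $\mathbb Z^{k-1}$. ∎

### Counting Legal Walks

In this subsection assume $\lambda_1\ge\dots\ge\lambda_k$ and $d=|J|\ge1$. So the coordinates in $J$ are centered, and the others have positive drift. Let $\kappa$ be the exponent of the covariance matrix of $(X_j)_{j\in J}$.

For a point $x$ whose $J$-coordinates are nonnegative, let $\tau_x$ be the first $n$ at which $x+S_n$ has a negative $J$-coordinate. Write $|x|=\max_{j\in J}|x_j|$ and
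$$q_n(x,y)=\mathbb P(x+S_n=y,\ \tau_x>n).$$
Thus $q_n^*\le q_n$.

We use three results of Denisov and Wachtel [7, Theorems 1, 3 and 6], which hold in all convex cones by [8]. They apply because $(X_j)_{j\in J}$ is centered, nondegenerate and strongly aperiodic, with all moments finite.

- **(D1)** $n^{\kappa/2}\,\mathbb P(\tau_x>n)$ has a finite limit $V(x)$, which is positive when all $J$-coordinates of $x$ are large.
- **(D2)** If $V(x)>0$, then given $\tau_x>n$, the $J$-coordinates of $S_n/\sqrt n$ converge to a law with positive density on $(0,\infty)^d$.
- **(D3)** If $d=k-1$, then $n^{\kappa+d/2}q_n(x,y)\to c\,V(x)V'(y)$. Here $c>0$, and $V'$ is the function in (D1) for the reversed walk $-S_n$.

Lemma 6 and (D1) give $V(0)>0$. We also need the uniform bound
$$\mathbb P(\tau_x>n)\le C(1+|x|)^\kappa n^{-\kappa/2}.\tag{3}$$
To prove it, fix $x_0$ with $V(x_0)>0$, and take $h=h_0+|x|^2$ with $h_0$ a large constant. By (D1) and (D2), with probability at least $ch^{-\kappa/2}$ the walk from $x_0$ survives $h$ steps and ends with all $J$-coordinates at least $|x|$. Hence
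$$\mathbb P(\tau_{x_0}>n)\ge\mathbb P(\tau_{x_0}>n+h)\ge ch^{-\kappa/2}\,\mathbb P(\tau_x>n),$$
and (3) follows. The same proof works for the reversed walk, and for a single centered coordinate with $\kappa=1$.

Suppose $d=k-1$. Cut a walk into thirds. The local limit theorem bounds each point probability for the middle third by $Cn^{-d/2}$. Applying (3) to one or both outer thirds gives
$$q_n(x,y)\le C\bigl(1+\min(|x|,|y|)\bigr)^\kappa n^{-(\kappa+d)/2},\tag{4}$$
$$q_n(x,y)\le C(1+|x|)^\kappa(1+|y|)^\kappa n^{-\kappa-d/2}.\tag{5}$$

Let $\Delta_h$ be the value of $\|X\|_\infty+\|U\|_\infty$ for step $h$. Call this step *risky* if it ends at a point with some coordinate less than $\Delta_h$. Both endpoints of an illegal step have such a coordinate. So an illegal step is risky whether the walk is read forwards or backwards.

**Lemma 8.** For each fixed $x\in\mathbb N^{k-1}$, and all $M\ge8$ and $n\ge1$, the walk from $x$ satisfies
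$$\mathbb P\bigl(\tau_x>n,\text{ and some step in }(M,3n/4]\text{ is risky}\bigr)\le C_xM^{-1/4}n^{-\kappa/2}.$$
If $d=k-1$, the same holds for the reversed walk.

*Proof.* Cover the range by blocks $(L,L']$, where $L=M,2M,4M,\dots$ is less than $3n/4$, and $L'=\min(2L,\lfloor 3n/4\rfloor)$. Fix a block and put $T=L'+\lfloor L/8\rfloor$. Then $T\le\min(3L,7n/8)$.

Let $E$ be the event that $\tau_x>T$ and the block contains a risky step. The Markov property at $T$ and (3) give
$$\mathbb P(E,\ \tau_x>n)\le Cn^{-\kappa/2}\,\mathbb E\bigl[(1+|x+S_T|)^\kappa;\ E\bigr].$$

Put $\delta=1/(4\kappa+4)$. Let $G$ be the event that:

- $|S_T|\le L^{1/2+\delta}$;
- $\Delta_h\le L^\delta$ throughout the block;
- all coordinates outside $J$ are at least $L^\delta$ throughout the block.

By the exponential tails and the positive drifts, $\mathbb P(G^c)$ decays faster than any power of $L$. By Cauchy–Schwarz, so does the contribution of $G^c$ to the expectation.

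On $E\cap G$ we have $\tau_x>L$, and some $J$-coordinate is below $L^\delta$ at some time in the block. From the first such time, that coordinate stays nonnegative for $\lfloor L/8\rfloor$ further steps. The strong Markov property and the one-dimensional case of (3) give
$$\mathbb P(E\cap G)\le C_xL^{-\kappa/2}L^{\delta-1/2}.$$
So the expectation is at most $C_xL^{\kappa\delta+\delta-1/2}=C_xL^{-1/4}$. Now sum over the blocks. When $d=k-1$ the argument applies unchanged to $-S_n$. ∎

**Lemma 9.**

(i) $\sum_yq^*_n(0,y)\asymp n^{-\kappa/2}$.

(ii) If $d=k-1$, then $\sum_yP^yq^*_n(0,y)\sim Cn^{-\kappa-d/2}$ for some $C>0$.

*Proof.* (i) The upper bound follows from (3).

For the lower bound, use $V(0)>0$ and Lemma 8 to choose $M$ such that, for all large $n$,
$$\mathbb P(\tau_0>2n,\text{ and steps }M+1,\dots,n\text{ are legal})\ge cn^{-\kappa/2}.$$
By (3) and the finite moments of $S_M$, there is a $K$ such that requiring $S_M\le(K,\dots,K)$ loses at most $\frac c2n^{-\kappa/2}$. Thus $n-M$ random steps are legal from $(K,\dots,K)$ with probability at least $\frac c2n^{-\kappa/2}$. Prefixing the steps from Lemma 6 proves the lower bound.

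(ii) Put $\alpha=\kappa+d/2$ and fix $y$. For large $n$,
$$\mathbb P\bigl(S_n=y,\ \tau_0>n,\text{ and some step in }(M,n-M]\text{ is illegal}\bigr)\le C_yM^{-1/4}n^{-\alpha}.\tag{6}$$
For an illegal step in the first half, apply Lemma 8 to the first $\lceil3n/4\rceil$ steps and (4) to the rest. For one in the second half, do the same with the reversed walk from $y$.

By (6), $q_n^*(0,y)$ differs by at most $C_yM^{-1/4}n^{-\alpha}$ from
$$\sum_{x',y'}q_M^*(0,x')\,q_{n-2M}(x',y')\,q_M^*(y',y).$$
For fixed $M$, this sum multiplied by $n^\alpha$ converges, by (D3), (5) and dominated convergence. Letting $M\to\infty$ shows that $n^\alpha q^*_n(0,y)$ has a limit $c(y)\ge0$. Since $P_j<1$ for $j<k$, (5) also lets us sum over $y$. The resulting constant is $C=\sum_yP^yc(y)$.

It remains to show that some $c(y)$ is positive. Take $y$ with $V'(y)>0$. By (D3) and (6), a large fixed $M$ gives
$$\liminf_n\ n^\alpha\sum_{x',y'}q_M(0,x')\,q^*_{n-2M}(x',y')\,q_M(y',y)>0.$$
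By dominated convergence, some fixed pair $x',y'$ has $\limsup n^\alpha q_n^*(x',y')>0$. Lemma 6 gives a legal path from $0$ to a point $x'+v$ with $v\ge0$. Translation by $v$ preserves legality, so $c(y'+v)>0$. ∎

### Part ①: All Chains

*Proof of Theorem 1.* Each monomial of $H$ is convex, and is strictly convex in any direction that changes one of its variables. Every variable occurs in some monomial. So $H$ is strictly convex and tends to infinity at the boundary of the simplex, and it has a unique minimizer.

We have $\partial\log H/\partial p_j=-\lambda_j$. Hence the minimizer is characterized by $\lambda_1=\dots=\lambda_k$, that is, by $m=rp$. At this point, sum (2) over $y$ and apply Lemmas 7 and 9(ii).

By uniqueness, the minimizer takes one value $p_{\rm w}$ on the weak indices and one value $p_{\rm s}$ on the strict indices. Substituting $z=p_{\rm s}/p_{\rm w}$ gives the formula for $\rho$. If only one type occurs, the expression in that formula is independent of $z$ and equals $H(1/k,\dots,1/k)$. ∎

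From now on, the subscripts w and s denote a weak and a strict index.

*Proof of Corollary 2.* (a) It suffices to show that all $\mathrm{Var}(\xi_i-\xi_j)$ with $i\ne j$ are equal. The cone is then a Weyl chamber of type $A_{k-1}$. Its harmonic function is the Vandermonde product, so $\kappa=k(k-1)/2$.

Equality is immediate if $a=0$, $b=0$ or $k=2$. So let $a=1$ and $b\ge2$. Taking $z=p_{\rm s}/p_{\rm w}=(b+r-1)/b$ gives $m_{\rm w}=r/(r+b)$ and $m_{\rm s}=zm_{\rm w}$, so this is the minimizer.

Given $B_{\rm w}$, the strict coordinates form a uniform composition of $r-B_{\rm w}$ into $b$ nonnegative parts. Let $e=\mathbb E[B_{\rm s}B_{{\rm s}'}]$ for distinct strict indices. Then
$$\mathbb E[B_{\rm s}(B_{\rm s}-1)]=2e,\qquad \mathbb E[B_{\rm w}B_{\rm s}]=m_{\rm w}(z-1).$$
Substitute these into
$$\mathrm{Var}(\xi_i-\xi_j)=\frac1{m_i}+\frac1{m_j}+\mathbb E\Bigl(\frac{B_i}{m_i}-\frac{B_j}{m_j}\Bigr)^2.$$
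Both kinds of pair give $4/m_{\rm s}+2e/m_{\rm s}^2$.

(b) For $r\ge a$, the weak coordinates of $B$ are independent Bernoulli variables with mean $z/(1+z)$. The condition $m=rp$ reads $r=z(a+z)/(1+z)$, so $z\to\infty$ as $r\to\infty$. The covariance matrix of $\xi$ therefore tends to the diagonal matrix with entry $1$ at each weak index and $0$ at the strict index.

So $\Sigma$ has a positive definite limit, whose cone is isometric to
$$\{x_1>\dots>x_i>0\}\times\{y_1>\dots>y_j>0\}.$$
The harmonic function of the first factor is $\prod_lx_l\prod_{l<h}(x_l^2-x_h^2)$, of degree $i^2$. The product cone thus has $\kappa=i^2+j^2$. Finally, $\kappa$ is continuous in $\Sigma$ by the Rayleigh formula for the first eigenvalue. ∎

### Part ②: Two Weak Inequalities and One Strict

We need a variant of [1, Theorem 3], which rests on the same theorems about G-functions.

**Lemma 10.** Let $c_n$ be positive real numbers in a fixed number field. Suppose that the conjugates of $c_n$, and a common denominator of $c_0,\dots,c_n$, grow at most exponentially. If $c_n\asymp\rho^nn^{-\beta}$ with $\beta$ irrational, then $f(x)=\sum c_nx^n$ is not D-finite.

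*Proof.* Otherwise $f$ is a G-function. By the theorems of Chudnovsky, André and Katz, its minimal differential operator has only regular singular points, all with rational exponents (see [1, §2.2]). So, as $x\uparrow1/\rho$, each derivative of $f$ is asymptotic to $c(1-\rho x)^e|\log(1-\rho x)|^j$ with $c\ne0$, $e\in\mathbb Q$ and $j\in\mathbb N$. But for a positive integer $h>\beta$, the hypothesis gives $f^{(h)}(x)\asymp(1-\rho x)^{\beta-h-1}$. This is a contradiction. ∎

*Proof of Theorem 3.* Put $z=u-1$, so that $r=u-1/u=z(z+2)/u$. Take $p_{\rm w}=1/(z+2)$ and $p_{\rm s}=z/(z+2)$.

Since $r\ge2$, we have $H=p_{\rm s}^{-r}(1+z)^2$, and the two weak coordinates of $B$ are independent Bernoulli variables with mean $m_{\rm w}=z/u$. Then $m_{\rm s}=r-2z/u=z^2/u$. So $m$ is proportional to $p$, this point is the minimizer, and $\rho$ is as stated.

The two weak variables $\xi_{\rm w},\xi_{{\rm w}'}$ are independent, and
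$$\mathrm{Var}\,\xi_{\rm w}=\frac{z+2}z,\qquad \mathrm{Var}\,\xi_{\rm s}=\frac2{z^3}+\frac{z+1}{z^2},\qquad \mathrm{Cov}(\xi_{\rm w},\xi_{\rm s})=-\frac1{z^2}.$$
The three variables therefore form an isosceles triangle in $L^2$, with
$$\|\xi_{\rm w}-\xi_{{\rm w}'}\|^2=\frac{2(z+2)}z,\qquad \|\xi_{\rm w}-\xi_{\rm s}\|^2=\frac{(z+2)(z^2+z+1)}{z^3}.$$
The angle at $\xi_{\rm s}$ has cosine
$$1-\frac{z^2}{z^2+z+1}=\frac1{u+1/u-1}=\cos\theta.$$
The other two angles equal $(\pi-\theta)/2$.

If $c$ is the correlation of $\xi_1-\xi_2$ and $\xi_2-\xi_3$, then $\arccos(-c)$ is the angle of the triangle at $\xi_2$. Theorem 1 now gives both asymptotic formulas. Reverse-complementation exchanges $(\le,\le,<)$ and $(<,\le,\le)$.

The number $2\cos\theta$ is a root of $(r^2+3)x^2-4x-4$, and it is irrational because $r^2+4$ is not a square. Its norm $-4/(r^2+3)$ is not an integer when $r\ge2$. So $2\cos\theta$ is not an algebraic integer, and $\theta/\pi$ is irrational. Since $e^{i\theta}$ is algebraic, the Gelfond–Schneider theorem shows that $\theta/\pi$ is transcendental. Hence so are both exponents, and Lemma 10 finishes the proof. ∎

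### Part ③: The Labeled Series at Every Length

*Proof of Theorem 4.* **Chains of one type.** Apply RSK to $w$ and transpose the recording tableau if $b=0$. Apply RSK to the complement of $w$ if $a=0$. By Schensted's theorem for prefixes, avoiding words correspond to pairs whose recording tableau has at most $k$ rows. Row $j$ begins with $t_j$, and is empty when $t_j=rn+1$.

For a recording tableau of shape $\mu$, the number of partners is
$$[y^{\mu+\delta}]\ f(y_1,\dots,y_k)^n\prod_{i<j}(y_i-y_j).$$
Here $\delta$ is the staircase, and $f$ is the elementary or the complete symmetric polynomial of degree $r$, respectively.

Cutting the recording tableau at the entries $t_j$ gives at most $k$ standard skew tableaux, the $j$th having at most $j$ rows. The number of these with shape $\nu/\eta$ is
$$\sum_{\pi\in S_j}\mathrm{sgn}(\pi)\,[y^{\nu+\delta-\pi(\eta+\delta)}]\,(1-y_1-\dots-y_j)^{-1}.$$
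So the coefficients of $F_R$ are sums, over a bounded number of linearly constrained indices, of products of coefficients of rational series. Such series are D-finite by Lipshitz's closure theorems [12, 13].

**Mixed chains: reduction to two coordinates.** Now let $a\ge2$ and $b\ge1$. We choose indices $i<j<k$ and put $I=\{i,i+1,j,j+1\}$.

- *Case 1.* Some three consecutive indices include exactly two weak ones. Let these form $I$, so $j=i+1$.
- *Case 2.* Otherwise, successive weak indices are separated by at least two strict ones. Let $i$ and $j+1$ be successive weak indices. Then $I$ consists of two disjoint pairs, each with one weak and one strict index.

Call a positive vector $p$ *suitable* if $\lambda_1\ge\dots\ge\lambda_k$ and $J=\{i,j\}$. Let $c(p)$ be the correlation of $\xi_i-\xi_{i+1}$ and $\xi_j-\xi_{j+1}$. Both notions are invariant under scaling $p$.

> **Claim.** Some suitable $p$ has $c(p)=c_0$, where $c_0$ is algebraic and $\arccos(-c_0)/\pi$ is irrational.

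Assume the claim. The suitable points of the simplex with $c(p)=c_0$ form a nonempty semialgebraic set defined over the real algebraic numbers. By the Tarski–Seidenberg theorem, this set contains a point with algebraic coordinates. At that point, (2) and Lemmas 7 and 9(i) give
$$[x^n]\,F_R(x;1/P_1,\dots,1/P_{k-1})\asymp H(p)^n\,n^{-\pi/(2\arccos(-c_0))}.$$
These coefficients are values, at a fixed algebraic point, of integer polynomials of degree at most $rn$ with exponentially bounded coefficients. By Lemma 10, the specialized series is not D-finite. Specialization preserves D-finiteness [13], so $F_R$ is not D-finite.

**Parameters for suitable vectors.** Let $I'\subseteq[k]$ contain a strict index. Prescribe $y_l=1/p_l\ge0$ for $l\notin I'$, and $\lambda_l>0$ for $l\in I'$. The value $y_l=0$ is allowed, and means that $B_l=0$. Consider
$$\log H+\sum_{l\in I'}\lambda_lp_l$$
as a function of $(\log p_l)_{l\in I'}$. Its Hessian is positive definite. It also tends to infinity at infinity: averaging over the $B$ supported in $I'$ gives $\log H\ge-\sum_{l\in I'}\beta_l\log p_l$ with every $\beta_l>0$.

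So it has a unique critical point, which is the unique solution of $m_l=\lambda_lp_l$ for $l\in I'$. By the implicit function theorem, this solution is real-analytic in the parameters, including where some $y_l$ vanish.

Taking $I'=[k]$ shows that suitable vectors exist. Now take $I'=I$, and let $\Omega$ be the convex set of parameters with $\lambda_i=\lambda_{i+1}$ and $\lambda_j=\lambda_{j+1}$. Then $c$ is analytic on $\Omega$, and the suitable vectors form a nonempty open subset of $\Omega$.

If $c$ is not constant on $\Omega$, then it is not constant on any ball of suitable parameters. There it takes a rational value $c_0$ with $2c_0\notin\mathbb Z$, and the claim follows from Niven's theorem [14]. So suppose $c$ is constant. We examine the face of $\Omega$ where all $y_l=0$, on which only the indices in $I$ remain.

**Case 1.** On this face we have the three variables from the proof of Theorem 3. So the constant is $-\cos\theta$ or $-\cos((\pi-\theta)/2)$, and the claim holds.

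**Case 2.** We show that $c$ is not constant on this face. Use primes for the second pair, and put $z=p_{\rm s}/p_{\rm w}$, $N=B_{\rm w}+B_{\rm s}$ and $D=\xi_{\rm w}-\xi_{\rm s}$. Thus $N'=r-N$, and $c$ is the correlation of $D$ and $D'$ up to sign.

Given any value $N\ge1$, the probability that $B_{\rm w}=1$ is $z/(1+z)$. Equality of the two $\lambda$'s in the pair says that $m_{\rm s}=zm_{\rm w}$. Consequently
$$z=\mathbb E(N\mid N\ge1)\in[1,r],\qquad \mathbb E(D\mid N)=\mathbf 1_{N\ge1}\,\frac{z-N}{m_{\rm s}}.$$
The same holds for the second pair. The pairs are independent given $N$, so
$$\mathbb E[DD']=\frac{\mathbb E\bigl[(z-N)(z'-r+N);\ 0<N<r\bigr]}{m_{\rm s}m'_{\rm s}}.\tag{7}$$

First take $\lambda=\lambda'$. By uniqueness, the two pairs have the same values of $p$. The values $N=0,1,\dots,r$ then have weights proportional to $1,1+z,\dots,1+z,1$. Hence
$$0<z-\frac r2=\frac{r/2}{1+(1+z)(r-1)}<\frac12.$$
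The average of $(z-N)(z-r+N)$ over $N=1,\dots,r-1$ is
$$\Bigl(z-\frac r2\Bigr)^2-\frac{r(r-2)}{12}.$$
This is positive for $r=2$ and negative for $r\ge3$. So $c\ne0$ here.

Next let $\lambda'/\lambda\to0$. We have $\mathbb P(N<r)\le\mathbb EN'\le2m'_{\rm s}$. Also $\mathrm{Var}\,D\ge1/m_{\rm s}$ and $\mathrm{Var}\,D'\ge1/m'_{\rm s}$. So (7) gives
$$|c|\le2r^2\sqrt{m'_{\rm s}/m_{\rm s}},\qquad\text{where}\quad \frac{m'_{\rm s}}{m_{\rm s}}=\frac{\lambda'}{\lambda}\cdot\frac{p'_{\rm s}}{p_{\rm s}}.$$
If $p'_{\rm s}/p_{\rm s}$ stays bounded, then $c\to0$. Otherwise $p'_{\rm s}/p_{\rm s}\to\infty$ along a subsequence. Since $z$ and $z'$ are bounded, we then have $\mathbb P(N=r)\to1$. So $m'_{\rm s}\to0$, while $m_{\rm s}\ge\mathbb EN/2$ stays bounded below, and again $c\to0$.

Thus $c$ is not constant in Case 2. This proves the claim and the theorem. ∎

## 4. Additional Observations

### The More Restrictive Chain Depends on $r$

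Theorem 3 gives the following rounded values.

| $r$ | $\rho$ | $\alpha$ for $(\le,<,\le)$ | $\alpha$ for $(\le,\le,<)$ |
|---|---|---|---|
| 2 | 33.97 | 4.167 | 3.923 |
| 3 | 71.16 | 3.669 | 4.198 |
| 4 | 122.99 | 3.457 | 4.373 |
| $\to\infty$ | $\to\infty$ | $\to3$ | $\to5$ |

We have $\theta<\pi/3$ for $r=2$, and $\theta>\pi/3$ for $r\ge3$. So the ratio $|\mathrm{Av}^r_n(\le,<,\le)|/|\mathrm{Av}^r_n(\le,\le,<)|$ tends to $0$ for $r=2$, and to infinity for every $r\ge3$.

### A Conjecture

Theorem 4 concerns the labeled series, and it makes no claim when $a=1$. For the plain counting sequence, the following statement is proved here only for $k=3$.

**Conjecture.** If $r\ge2$, $a\ge2$ and $b\ge1$, then $|\mathrm{Av}^r_n(R)|$ is not P-recursive.

By Theorem 1 and Lemma 10, it would suffice to show that $\kappa(\Sigma)$ is irrational.
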